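\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\LL}{\mathrm L}
\newcommand{\HH}{\mathrm H}
\newcommand{\id}{\mathrm I}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fy}{\mathfrak y}
\newcommand{\fU}{\mathfrak U}
\let\Re\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Dynamic iteration for mild solutions of linear infinite-dimensional port-Hamiltonian systems:\\ a sharp Dini criterion}
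\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Peaceman--Rachford dynamic iteration for coupled linear port-Hamiltonian systems is analysed without assuming a solution with square integrable coupling variables. Whenever a mild solution exists, the arithmetic means of the state iterates converge to it uniformly. The iterates themselves then converge in $\LL^2$ if the coupling space is finite-dimensional. If the coupled system is a system node and the external input belongs to $\mathrm W^{2,1}$, the iterates converge uniformly as soon as the solution is Dini continuous in time, and the modulus of continuity determines a rate for the means. In this class both the Dini condition and the rate are optimal.
\end{abstract}

\section{Introduction}

Dynamic iteration computes the evolution of a coupled system by repeatedly solving its subsystems on a whole time interval. For port-Hamiltonian subsystems the coupled problem is an equation for the sum of two monotone operators. It can therefore be treated by the splitting of Peaceman and Rachford, in the form given by Lions and Mercier \cite{LM}. This was done in finite dimensions by Bartel, G\"unther, Jacob and Reis \cite{BGJR}, and for system nodes by Farkas, Jacob, Reis and Schmitz \cite{FJRS}, see also \cite{Schmitz}. The main result of the latter paper, \cite[Thm.~2.4]{FJRS}, gives uniform convergence of the states, provided that the coupled system has a solution whose coupling variables are square integrable in time.

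This proviso says that the iteration has a fixed point, and it is a regularity requirement. Well-posedness of the coupled system does not imply it. For the wave equation considered in \cite{FJRS} it fails for a generic initial state of Sobolev regularity $\alpha<1/2$, see Section~\ref{sec:ex}. Regularity hypotheses of the same kind appear in the analysis of space-time domain decomposition by Engstr\"om and Hansen \cite{EH1,EH2} and by Eisenmann and Hansen \cite{EiH}. The results of \cite{BCKMS} on the Peaceman--Rachford method without solutions assume instead that a shifted problem is solvable.

In this paper we study the same iteration for mild solutions. Its arithmetic means always converge uniformly. The iterates converge uniformly under a Dini condition which is much weaker than the hypothesis of \cite{FJRS}, and in $\LL^2$ without any such condition if the coupling space is finite-dimensional. If the coupled system is a system node and the external input lies in $\mathrm W^{2,1}$, it suffices that the modulus of continuity $\omega$ of the solution satisfies
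\[
\int_0^1\frac{\omega(\tau)}{\tau}\dd\tau<\infty .
\]
This threshold is exact: for each concave modulus violating it we construct a lossless system whose solution obeys that modulus and whose iterates are unbounded.

The reason is that the iterates are, up to a null sequence, the Taylor partial sums at a boundary point of a bounded holomorphic function on the unit disc. Our proofs thus draw on classical ideas: the results of Fej\'er, Landau and Schur on such partial sums \cite{LG}, and Dini's test together with its optimality \cite{Zyg}. We also use Peetre's $K$-functional, a standard discretization of concave functions from interpolation theory (see, e.g., \cite{Janson}), and a discrete form of an inequality of Borwein and Erd\'elyi \cite{BE}.

Section~\ref{sec:main} describes the scheme and states the results. Section~\ref{sec:nodes} collects what is needed about system nodes, and Section~\ref{sec:gen} computes the generating function of the iterates. The main theorems are proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} applies them to the wave equation.

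\section{Description of the scheme and main results}\label{sec:main}

All Hilbert spaces are complex, and $T,\lambda>0$ are fixed. We write $\|\cdot\|_p$ for $\LL^p$-norms on $[0,T]$, and $\D$ for the open unit disc. As in \cite{FJRS}, the subsystems are stacked into one node $S$, and the coupled problem reads
\begin{equation}\label{eq:sys}
\begin{bmatrix}\dot x\\ \fy\\ y\end{bmatrix}
=S\begin{bmatrix}x\\ \fu\\ u\end{bmatrix},\qquad
S=\begin{bmatrix}A\&B\\ [C\&D]_1\\ [C\&D]_2\end{bmatrix},\qquad
y=N_cu,\qquad x(0)=\xi .
\end{equation}
The state takes values in $X$, the external variables $\fu,\fy$ in $\fU$, and the coupling variables $u,y$ in $U$. The data are $\xi\in X$ and $\fu\in\LL^2([0,T];\fU)$. The following structural assumption from \cite{FJRS} is in force throughout.

\begin{assumption}[Passivity]\label{ass:node}
The operator $S$ is a system node, and all $v=(x,\fu,u)\in\dom(S)$ satisfy
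\begin{equation}\label{eq:pass}
\Re\langle A\&Bv,x\rangle\le\Re\langle[C\&D]_1v,\fu\rangle+\Re\langle[C\&D]_2v,u\rangle .
\end{equation}
The operator $N_c\in\mathcal L(U)$ is dissipative.
\end{assumption}

\begin{definition}[Trajectories]
A \emph{trajectory} is a quadruple $(x,u,y,f)$ with $x\in\mathrm C([0,T];X)$, $u,y\in\LL^2([0,T];U)$ and $f\in\LL^2([0,T];X)$ such that, for all $t\in[0,T]$, the vector $v(t):=\int_0^t(x,\fu,u)\dd s$ belongs to $\dom(S)$ and
\[
x(t)-x(0)=A\&Bv(t)+\int_0^tf\dd s,\qquad \int_0^ty\dd s=[C\&D]_2v(t).
\]
It is \emph{coupled} if $y=N_cu$. \emph{Homogeneous} trajectories are defined in the same way, with $\fu$ replaced by $0$.
\end{definition}

On $H:=\LL^2([0,T];X\times U)$ put $N(x,u):=(0,-N_cu)$, and put $M(x,u):=(f,y)$ whenever $(x,u,y,f)$ is a trajectory with $x(0)=\xi$. If any trajectory exists, then $\id+\lambda M$ is bijective by Lemma~\ref{lem:solve}. Given a starting point $(x_0,u_0)\in\dom(M)$, the iteration is
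\[
(x_{k+1},u_{k+1})=(\id+\lambda M)^{-1}(\id-\lambda N)(\id+\lambda N)^{-1}(\id-\lambda M)(x_k,u_k).
\]
The generalized trajectories used in \cite{FJRS} are trajectories in our sense, so this is the iteration studied there. With $(f_k,y_k):=M(x_k,u_k)$ and the contraction $K:=(\id+\lambda N_c)(\id-\lambda N_c)^{-1}$, it becomes
\begin{equation}\label{eq:it}
x_{k+1}+\lambda f_{k+1}=x_k-\lambda f_k,\qquad u_{k+1}+\lambda y_{k+1}=K(u_k-\lambda y_k).
\end{equation}
The hypothesis we wish to remove, \cite[Assumption~2.3]{FJRS}, requires that
\begin{equation}\tag{S}\label{S}
\text{there is a coupled trajectory with $x(0)=\xi$ and $f=0$.}
\end{equation}
We replace it by a solution concept modelled on the weak solutions of Brezis \cite{Brezis}.

\begin{definition}[Mild solution]\label{def:mild}
The \emph{defect} of a coupled trajectory $(\tilde x,\tilde u,\tilde y,\tilde f)$ is $d:=\|\tilde x(0)-\xi\|+\|\tilde f\|_1$. A \emph{mild solution} of \eqref{eq:sys} is a uniform limit of the states of coupled trajectories whose defects tend to zero. For $\tau>0$ let
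\[
\kappa(\tau):=\inf\bigl(d+\tau\|\tilde u\|_2\bigr),
\]
where the infimum runs over all coupled trajectories.
\end{definition}

We show in Section~\ref{sec:nodes} that a mild solution exists if and only if $\kappa(\tau)\to0$ as $\tau\downarrow0$, and that it is unique. Write $\bar x_k:=\frac1k\sum_{j=0}^{k-1}x_j$.

\begin{theorem}\label{thm:conv}
Let \eqref{eq:sys} have a mild solution $x$. For an arbitrary starting point put $\rho:=\|(\id+\lambda M)(x_0,u_0)-(x,0)\|_2$.
\begin{enumerate}[a)]
\item The means $\bar x_k$ converge to $x$ uniformly on $[0,T]$. More precisely, for $k\ge1$,
\[
\|\bar x_k-x\|_\infty\le\sup_{t\in[0,T]}\Bigl(\frac1k\sum_{j=0}^{k-1}\|x_j(t)-x(t)\|^2\Bigr)^{1/2}\le C\bigl(\kappa(k^{-1/2})+\rho k^{-1/2}\bigr),
\]
where $C$ depends only on $T$, $\lambda$ and $\|N_c\|$.
\item If $\int_0^1\kappa(\tau)\tau^{-1}\dd\tau<\infty$, then $x_k\to x$ uniformly on $[0,T]$.
\item If $\dim U<\infty$, then $x_k\to x$ in $\LL^2([0,T];X)$.
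\end{enumerate}
\end{theorem}

Condition \eqref{S} gives $\kappa(\tau)=O(\tau)$. Hence b) contains both convergence statements of \cite[Thm.~2.4]{FJRS}.

If the coupled system is itself a system node, $\kappa$ is controlled by the modulus of continuity
\[
\omega_x(\tau):=\sup\{\|x(t)-x(s)\|: s,t\in[0,T],\ |t-s|\le\tau\}.
\]
To state this, let $\mathcal G$ be the space of all $v=(x,\mathfrak v,u)\in\dom(S)$ with $[C\&D]_2v=N_cu$, and consider the dissipative relation
\[
A_c:=\{(x,A\&Bv): v=(x,0,u)\in\mathcal G\}.
\]

\begin{assumption}[Coupled node]\label{ass:closed}
The relation $A_c$ is the graph of the generator of a $C_0$-semigroup, and every $\mathfrak v\in\fU$ is the second component of an element of $\mathcal G$.
\end{assumption}

\begin{theorem}\label{thm:dini}
Let Assumption~\ref{ass:closed} hold and let $\fu\in\mathrm W^{2,1}([0,T];\fU)$. Then for every $\xi\in X$ there is a mild solution $x$, and $\kappa(\tau)=O(\omega_x(\tau)+\tau)$ as $\tau\downarrow0$. For every starting point,
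\[
\|\bar x_k-x\|_\infty=O\bigl(\omega_x(k^{-1/2})+k^{-1/2}\bigr).
\]
If $\int_0^1\omega_x(\tau)\tau^{-1}\dd\tau<\infty$, then $x_k\to x$ uniformly on $[0,T]$.
\end{theorem}

These results are optimal already for a single \emph{bounded lossless system}. By this we mean $\fU=\{0\}$ and
\[
\dot x=Ax+Bu,\qquad y=B^*x+Du,\qquad y=N_cu,
\]
where all operators are bounded and $A,D,N_c$ are skew-adjoint. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. The last property is automatic when $\int_0^1\omega(\tau)\tau^{-1}\dd\tau=\infty$.

\begin{theorem}\label{thm:sharp}
Let $\omega$ be a modulus. For each of the following statements there are a bounded lossless system and an initial state, with mild solution $x$, for which it holds.
\begin{enumerate}[a)]
\item If $\int_0^1\omega(\tau)\tau^{-1}\dd\tau=\infty$: Assumption~\ref{ass:closed} holds, $\omega_x\le\omega$, and $\sup_k\|x_k(T)\|=\infty$ for every starting point.
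\item If $\int_0^1\omega(\tau)\tau^{-1}\dd\tau=\infty$: one has $\kappa\le\omega$, and $\sup_k\|x_k\|_2=\infty$ for every starting point.
\item Assumption~\ref{ass:closed} holds, $\omega_x\le\omega$, and for every starting point
\[\limsup_{k\to\infty}\|\bar x_k(T)-x(T)\|/\omega(k^{-1/2})>0.\]
\item Given a positive null sequence $(\alpha_k)$: one has $A_c\in\mathcal L(X)$, condition \eqref{S} holds, and $\limsup_k\|x_k(T)-x(T)\|/\alpha_k=\infty$ for the starting point $(\id+\lambda M)^{-1}0$.
\end{enumerate}
\end{theorem}

The result on external outputs, \cite[Thm.~2.5]{FJRS}, extends as well.

\begin{corollary}\label{cor:out}
In the situation of Theorem~\ref{thm:conv}, suppose that for some $\varepsilon>0$ inequality \eqref{eq:pass} remains true after adding $\varepsilon\|[C\&D]_1v\|^2$ to its left side. Then each trajectory has an external output $\frac{\mathrm d}{\mathrm dt}[C\&D]_1v(t)$ in $\LL^2$, and the outputs of coupled trajectories tend to a limit $\fy$ as their defects tend to zero. The outputs $\fy_k$ of the iterates satisfy
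\[
\Bigl(\frac1k\sum_{j=0}^{k-1}\|\fy_j-\fy\|_2^2\Bigr)^{1/2}\le C\varepsilon^{-1/2}\bigl(\kappa(k^{-1/2})+\rho k^{-1/2}\bigr),
\]
and $\|\fy_k-\fy\|_2\to0$ under the condition of Theorem~\ref{thm:conv}\,b).
\end{corollary}

\begin{remark}
Theorem~\ref{thm:dini} covers every H\"older continuous solution. On the scale $\omega_x(\tau)=O(|\log\tau|^{-\beta})$, uniform convergence is guaranteed exactly for $\beta>1$. Theorem~\ref{thm:sharp}\,b) shows that $\dim U<\infty$ cannot be dropped from Theorem~\ref{thm:conv}\,c). By Theorem~\ref{thm:sharp}\,d), the last iterate admits no general rate even for analytic solutions. The means do, and forming them requires no additional subsystem solves.
\end{remark}

\section{Background on system nodes and their trajectories}\label{sec:nodes}

We use the following standard facts, see \cite[Sec.~4.7]{St}. The operator $A\&B$ is closed with domain $\dom(S)$, and the operators $[C\&D]_i$ are bounded for its graph norm. Hence limits of trajectories are trajectories, and the homogeneous ones form a Banach space. By \eqref{eq:pass}, the main operator $A$ generates a contraction semigroup. For $\Re s>0$ there are bounded operators $B_s,C_s,G_s$ with the following property. One has $v=(x,0,u)\in\dom(S)$ and $sx-A\&Bv=f$ if and only if the first equation in
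\begin{equation}\label{eq:res}
x=(s-A)^{-1}f+B_su,\qquad [C\&D]_2v=C_sf+G_su
\end{equation}
holds, and then the second holds too. Taking $f=0$ and using \eqref{eq:pass} gives $\Re G_s\ge0$.

\begin{lemma}\label{lem:energy}
Every homogeneous trajectory satisfies
\begin{equation}\label{eq:energy}
\|x(t)\|^2\le\|x(0)\|^2+2\Re\int_0^t\bigl(\langle x,f\rangle+\langle u,y\rangle\bigr)\dd s,\qquad t\in[0,T].
\end{equation}
If it is coupled, then $\|x\|_\infty\le\|x(0)\|+\|f\|_1$.
\end{lemma}

\begin{proof}
The averages $\frac1\tau\int_t^{t+\tau}(x,u,y,f)\dd s$ solve the system classically on $[0,T-\tau]$. They satisfy \eqref{eq:energy} by \eqref{eq:pass}, and we let $\tau\downarrow0$. In the coupled case, for $\delta>0$,
\[\|x(t)\|^2\le\varphi(t):=\delta+\|x(0)\|^2+2\int_0^t\|x\|\|f\|\dd s.\]
Thus $(\sqrt\varphi)'\le\|f\|$. Integrate and let $\delta\downarrow0$.
\end{proof}

The states of two coupled trajectories therefore differ by at most the sum of their defects. This proves the claims made after Definition~\ref{def:mild}. It also shows that a mild solution $x$ satisfies
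\begin{equation}\label{eq:dist}
\|x-\tilde x\|_\infty\le d
\end{equation}
for every coupled trajectory with state $\tilde x$ and defect $d$.

The next lemma is the homogeneous case of the maximal monotonicity result in \cite[Sec.~4]{FJRS}. We give a proof that makes no use of \eqref{S}.

\begin{lemma}\label{lem:solve}
The map $(x,u,y,f)\mapsto\bigl(x(0),(x+\lambda f,u+\lambda y)\bigr)$ is an isomorphism from the space of homogeneous trajectories onto $X\times H$.
\end{lemma}

\begin{proof}
With $e=(x+\lambda f,u+\lambda y)$, inequality \eqref{eq:energy} gives
\[
\lambda\|x(t)\|^2+\int_0^t\bigl(\|(x,u)\|^2+\lambda^2\|(f,y)\|^2\bigr)\dd s\le\lambda\|x(0)\|^2+\|e\|_2^2 .
\]
So the map is injective with closed range.

The operator $L(x,u):=(-A\&B(x,0,u),[C\&D]_2(x,0,u))$ is monotone on $X\times U$. By \eqref{eq:res} and the invertibility of $\id+G_1$, the operator $\id+L$ is onto. Let $\Pi(x,u):=(x,0)$. Then $(\id+\lambda s\Pi+\lambda L)^{-1}$ exists, is holomorphic, and is contractive for $\Re s\ge0$. For $e\in\mathrm C_c^\infty((0,T);X\times U)$, apply it to the rapidly decreasing Laplace transform of $e$. Inversion yields a smooth $\dom(L)$-valued function $w$ with $w(0)=0$ and $w+\lambda(\Pi\dot w+Lw)=e$. Hence the range contains $\{0\}\times H$. Finally, each constant $x\in\dom(A)$ is the state of a homogeneous trajectory with $u=0$, and $\dom(A)$ is dense in $X$.
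\end{proof}

\section{The generating function of the iteration}\label{sec:gen}

Let $\eta\in X$, $g\in\LL^2([0,T];X)$ and $e\in H$. By Lemma~\ref{lem:solve} there are unique homogeneous trajectories $(p_k,v_k,w_k,g+\varphi_k)$, $k\ge0$, with $p_k(0)=\eta$ such that $e_k:=(p_k+\lambda\varphi_k,v_k+\lambda w_k)$ satisfies
\begin{equation}\label{eq:lin}
e_0=e,\qquad e_{k+1}=\bigl(p_k-\lambda\varphi_k,\,K(v_k-\lambda w_k)\bigr).
\end{equation}
We write $p_k=p_k[\eta,g,e]$. This depends linearly on the data. The contribution of $e$ is handled by the energy argument of \cite{LM,FJRS}, to which we add a density argument for the uniformity in $t$.

\begin{lemma}\label{lem:q}
Let $q_k:=p_k[0,0,e]$. Then $\|e_{k+1}\|_2\le\|e_k\|_2$, and
\[
\sum_{k\ge0}\|q_k(t)\|^2\le\frac{\|e\|_2^2}{2\lambda}\quad(t\in[0,T]),\qquad \|q_k\|_\infty\to0 .
\]
\end{lemma}

\begin{proof}
Since $K$ is a contraction, \eqref{eq:energy} yields
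\begin{equation}\label{eq:tele}
\int_0^t\bigl(\|e_k\|^2-\|e_{k+1}\|^2\bigr)\dd s\ge4\lambda\Re\int_0^t\bigl(\langle q_k,\varphi_k\rangle+\langle v_k,w_k\rangle\bigr)\dd s\ge2\lambda\|q_k(t)\|^2 .
\end{equation}
This gives the first two claims, and also $\|q_k\|_2\to0$. The primitive of a homogeneous trajectory with zero initial state is again such a trajectory. So if $e$ is the primitive of $e'\in H$, then $q_k$ is the primitive of $q_k':=p_k[0,0,e']$, and $\|q_k\|_\infty\le\sqrt T\|q_k'\|_2\to0$. Such $e$ are dense in $H$, and the maps $e\mapsto q_k$ are uniformly bounded into $\mathrm C([0,T];X)$.
\end{proof}

For $\zeta\in\D$ put
\[
z=z(\zeta):=\frac{1-\zeta}{1+\zeta},\qquad N_\zeta:=\lambda^{-1}(\id+\zeta K)^{-1}(\id-\zeta K).
\]
Then $\Re z>0$, and $u+\lambda y=\zeta K(u-\lambda y)$ is equivalent to $y=-N_\zeta u$. Writing $u=(\id+\zeta K)a$, we find
\begin{equation}\label{eq:coerc}
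\lambda\Re\langle N_\zeta u,u\rangle=\|a\|^2-\|\zeta Ka\|^2\ge\frac{1-|\zeta|}{1+|\zeta|}\|u\|^2 .
\end{equation}
Define the dissipative relation $A_\zeta$ like $A_c$, with $-N_\zeta$ in place of $N_c$. It is single-valued, because for $x=0$ the inequalities \eqref{eq:pass} and \eqref{eq:coerc} force $u=0$. By \eqref{eq:res}, for $\Re s>0$ the operator $s-A_\zeta$ is invertible, with
\begin{equation}\label{eq:krein}
(s-A_\zeta)^{-1}=(s-A)^{-1}-B_s(G_s+N_\zeta)^{-1}C_s .
\end{equation}
By the Lumer--Phillips theorem, $A_\zeta$ generates a contraction semigroup.

\begin{proposition}\label{prop:gen}
Let $p_k:=p_k[\eta,g,0]$. For $\zeta\in\D$ and $t\in[0,T]$,
\begin{equation}\label{eq:gen}
(1-\zeta)\sum_{k\ge0}p_k(t)\zeta^k=\e^{t(A_\zeta-z/\lambda)}\eta+\int_0^t\e^{(t-s)(A_\zeta-z/\lambda)}g(s)\dd s .
\end{equation}
The series converges in $\mathrm C([0,T];X)$, and both sides have norm at most $\|\eta\|+\|g\|_1$.
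\end{proposition}

\begin{proof}
By Lemma~\ref{lem:q}, the map $e_k\mapsto e_{k+1}$ is affine with contractive linear part. Hence $\|e_k\|_2=O(k)$, and by Lemma~\ref{lem:solve} the series
\[
(P,V,W,\Phi):=(1-\zeta)\sum_k\zeta^k(p_k,v_k,w_k,\varphi_k)
\]
converges. Moreover, $(P,V,W,g+\Phi)$ is a homogeneous trajectory with $P(0)=\eta$. Since $e_0=0$, summing \eqref{eq:lin} gives
\[P+\lambda\Phi=\zeta(P-\lambda\Phi),\qquad V+\lambda W=\zeta K(V-\lambda W).\]
That is, $\Phi=-zP/\lambda$ and $W=-N_\zeta V$. By the definition of a trajectory,
\[
P(t)=\eta+(A_\zeta-z/\lambda)\int_0^tP\dd s+\int_0^tg\dd s .
\]
The only continuous solution of this equation is given by variation of constants \cite[Prop.~3.1.16]{ABHN}.
\end{proof}

\begin{proposition}\label{prop:dec}
In the situation of Theorem~\ref{thm:conv}, let $(\tilde x,\tilde u,\tilde y,\tilde f)$ be a coupled trajectory with defect $d$, and put
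\[b:=(2\lambda)^{-1/2}\bigl(\rho+\sqrt T\,d+(1+\lambda\|N_c\|)\|\tilde u\|_2\bigr).\]
Then $x_k-x=q_k+r_k$, where for all $t\in[0,T]$ and $\zeta\in\D$
\begin{equation}\label{eq:dec}
\sum_k\|q_k(t)\|^2\le b^2,\qquad \|q_k\|_\infty\to0,\qquad\Bigl\|\sum_kr_k(t)\zeta^k\Bigr\|\le\frac{2d}{|1-\zeta|}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\tilde u+\lambda\tilde y=K(\tilde u-\lambda\tilde y)$. Comparing \eqref{eq:it} with \eqref{eq:lin} gives $x_k-\tilde x=p_k[\eta,g,e]$, with $\varphi_k=f_k$ and
\[
\eta=\xi-\tilde x(0),\qquad g=-\tilde f,\qquad e=(\id+\lambda M)(x_0,u_0)-(\tilde x,\tilde u+\lambda\tilde y).
\]
By \eqref{eq:dist}, $\|e\|_2\le\sqrt{2\lambda}\,b$. Set
\begin{equation}\label{eq:qr}
q_k:=p_k[0,0,e],\qquad r_k:=p_k[\eta,g,0]+\tilde x-x,
\end{equation}
and apply Lemma~\ref{lem:q}, Proposition~\ref{prop:gen} and \eqref{eq:dist}.
\end{proof}

The counterexamples rest on the fact that passivity imposes no further restriction on the family $A_\zeta$.

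\begin{lemma}\label{lem:real}
Let $h\colon\D\to\mathcal L(X)$ be holomorphic with $\Re h\ge0$. Then there is a bounded lossless system with $A_\zeta=-h(\zeta)$ for all $\zeta\in\D$.
\end{lemma}

\begin{proof}
By the Herglotz representation and Naimark's dilation theorem (see \cite{Paulsen}),
\[h(\zeta)=A_0+V^*(\id+\zeta W)(\id-\zeta W)^{-1}V,\]
where $A_0\in\mathcal L(X)$ is skew-adjoint, $W$ is unitary on some Hilbert space $U$, and $V\in\mathcal L(X,U)$. Let $K$ be a unitary square root of $W$ with spectrum in the closed right half-plane. Put
\[
D:=-N_c:=\tfrac1\lambda(\id+K)^{-1}(\id-K),\quad B^*:=\tfrac2{\sqrt\lambda}(\id+K)^{-1}V,\quad A:=\tfrac\lambda4B(K-K^*)B^*-A_0 .
\]
The operators $A,D,N_c$ are skew-adjoint, and $K=(\id+\lambda N_c)(\id-\lambda N_c)^{-1}$. The functional calculus of $K$ gives
\begin{align*}
(D+N_\zeta)^{-1}&=\tfrac\lambda2(\id+K)(\id+\zeta K)(\id-\zeta W)^{-1}\\
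&=\tfrac\lambda4(\id+K^*)(\id+\zeta W)(\id-\zeta W)^{-1}(\id+K)+\tfrac\lambda4(K-K^*).
\end{align*}
Hence $A_\zeta=A-B(D+N_\zeta)^{-1}B^*=-h(\zeta)$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:conv}\,a)]
Take any coupled trajectory, and let $R(\zeta):=\sum_jr_j(t)\zeta^j$ be as in Proposition~\ref{prop:dec}. The function $(1-\zeta^k)R(\zeta)$ has the same first $k$ Taylor coefficients as $R$, and its norm is at most $2d|1+\zeta+\dots+\zeta^{k-1}|$. Parseval's identity gives $\sum_{j<k}\|r_j(t)\|^2\le4kd^2$. Therefore
\[
\Bigl(\frac1k\sum_{j<k}\|x_j(t)-x(t)\|^2\Bigr)^{1/2}\le2d+k^{-1/2}b .
\]
Take the infimum over all coupled trajectories.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}\,b)]
By the definition of $\kappa$, there is a constant $C'$ such that for each $n\ge0$ some coupled trajectory has
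\[
d_n+2^{-n/2}b_n\le a_n:=C'\bigl(\kappa(2^{-n/2})+2^{-n/2}\bigr).
\]
The sequence $(a_n)$ is nonincreasing, and it is summable by hypothesis. Hence $na_n\to0$. Let $x_k-x=q^n_k+r^n_k$ be the corresponding decompositions. Fix $t$, and let $Q_n$ and $R_n$ be the generating functions of $(q_k^n(t))_k$ and $(r^n_k(t))_k$. The sum $Q_n+R_n$ does not depend on $n$.

Fix $r\in[1/2,1)$. We integrate over $\zeta=r\e^{\ii\theta}$ with respect to $\mathrm d\theta/2\pi$. The set $I_j:=\{2^{-j-1}\pi<|\theta|\le2^{-j}\pi\}$ has measure $2^{-j-1}$, and $|1-\zeta|\ge2^{-j-1}$ on it. So \eqref{eq:dec} and the Cauchy--Schwarz inequality give
\[
\int_{I_j}\|R_n\|\le2a_n\quad(j,n\ge0),\qquad\int_{|\theta|\le2^{-n}\pi}\|Q_n\|\le2^{-n/2}b_n\le a_n .
\]
On $I_j$ with $j<n$ we use the first bound directly. On $I_j$ with $j\ge n$ we write $R_n=R_j+Q_j-Q_n$. This yields
\[
\int_{|\theta|\le\pi}\|R_n\|\le(2n+1)a_n+3\sum_{j\ge n}a_j=:\gamma_n .
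\]
The bound is independent of $r$ and $t$, so Cauchy's formula gives $\|r_k^n\|_\infty\le\gamma_n$ for all $k$. Since $\|q^n_k\|_\infty\to0$ as $k\to\infty$, we obtain $\limsup_k\|x_k-x\|_\infty\le\gamma_n$. Finally, $\gamma_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}\,c)]
Let $m=\dim U$. It suffices to prove
\begin{equation}\label{eq:stab}
\|p_k[\eta,g,0]\|_2\le C''\bigl(\|\eta\|+\|g\|_1\bigr)
\end{equation}
with $C''$ independent of $k,\eta,g$. Indeed, \eqref{eq:qr} then gives $\limsup_k\|x_k-x\|_2\le(C''+\sqrt T)d$, and $d$ can be made arbitrarily small.

\emph{Step 1.} Let $\mathcal E$ be a space of scalar sequences $(a_j)_{j\ge0}$ that has dimension at most $m+1$ and is invariant under the left shift. We claim that
\begin{equation}\label{eq:BE}
|a_k|^2\le\frac{m+1}{k+1}\sum_{j=0}^{2k}|a_j|^2,\qquad a\in\mathcal E,
\end{equation}
compare \cite{BE}. The orthogonal projection of $\C^{k+1}$ onto $\{(a_0,\dots,a_k):a\in\mathcal E\}$ has trace at most $m+1$. So some diagonal entry, with index $i$ say, is at most $\frac{m+1}{k+1}$. Then $|a_i|^2\le\frac{m+1}{k+1}\sum_{j\le k}|a_j|^2$ for all $a\in\mathcal E$. Applying this to $(a_{j+k-i})_j$ proves \eqref{eq:BE}.

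\emph{Step 2.} Proposition~\ref{prop:gen} holds on every time interval. Hence $\e^{tA_\zeta}\eta$ is holomorphic in $\zeta$ and jointly continuous in $(\zeta,t)\in\D\times[0,\infty)$. Write $(1-\zeta)^{-1}\e^{tA_\zeta}=\sum_kV_k(t)\zeta^k$. As in part a),
\[\sum_{j=0}^{2k}\|V_j(t)\eta\|^2\le(2k+1)\|\eta\|^2.\]
For $\Re s=1$ let $a_k(s)$ be the Laplace transform of $V_k(\cdot)\eta$, so that $\sum_ka_k(s)\zeta^k=(1-\zeta)^{-1}(s-A_\zeta)^{-1}\eta$. We have
\[
(G_s+N_\zeta)^{-1}=\lambda\bigl[\id-\zeta K+\lambda(\id+\zeta K)G_s\bigr]^{-1}(\id+\zeta K).
\]
The determinant $\Delta(\zeta)$ of the bracket has degree at most $m$, and $\Delta(0)\ne0$. By \eqref{eq:krein} and Cramer's rule, $(1-\zeta)\Delta(\zeta)\sum_ka_k(s)\zeta^k$ is a polynomial of degree at most $m$. Thus, for $k\ge m+1$, the vector $a_k(s)$ is a linear combination of its $m+1$ predecessors, with scalar coefficients independent of $k$. Apply \eqref{eq:BE} to its coordinates in an orthonormal basis, sum, and use Plancherel's theorem:
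\[
\int_0^\infty\e^{-2t}\|V_k(t)\eta\|^2\dd t\le\frac{m+1}{k+1}\int_0^\infty\e^{-2t}\sum_{j=0}^{2k}\|V_j(t)\eta\|^2\dd t\le(m+1)\|\eta\|^2 .
\]

\emph{Step 3.} Put $W_k(t)\eta:=p_k[\eta,0,0](t)$. By \eqref{eq:gen}, $W_k(t)-V_k(t)$ is the $k$th Taylor coefficient of $(1-\zeta)^{-1}(\e^{-tz/\lambda}-1)\e^{tA_\zeta}$. For $t\le T$ the norm of this function is at most
\[
\min\Bigl\{\frac2{|1-\zeta|},\frac{T}{\lambda|1+\zeta|}\Bigr\}\le\max\{2,T/\lambda\}.
\]
Together with Step 2, this gives $\|W_k(\cdot)\eta\|_2\le C''\|\eta\|$. Comparing coefficients in \eqref{eq:gen} shows that
\[p_k[\eta,g,0](t)=W_k(t)\eta+\int_0^tW_k(t-s)g(s)\dd s.\]
Minkowski's inequality now yields \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dini}]
With the graph norm, $\mathcal G$ is a Hilbert space. Bounded surjections between Hilbert spaces have bounded right inverses. So there are bounded linear maps
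\[
\dom(A_c)\to\mathcal G,\quad x\mapsto(x,0,Fx),\qquad\text{and}\qquad E\colon\fU\to\mathcal G,\quad\mathfrak v\mapsto(E_1\mathfrak v,\mathfrak v,E_2\mathfrak v).
\]
The function $g:=A\&BE\fu-E_1\dot\fu$ lies in $\mathrm W^{1,1}$. Hence $\dot w=A_cw+g$, $w(0)=0$, has a classical solution \cite[Cor.~3.1.17]{ABHN}. Then $x^*:=E_1\fu+w\in\mathrm C^1$ and $u^*:=E_2\fu+Fw$ define a coupled trajectory with $f=0$.

Let $\eta:=\xi-x^*(0)$ and $\eta_\tau:=\frac1\tau\int_0^\tau\e^{sA_c}\eta\dd s\in\dom(A_c)$. The functions
\[
\tilde x(t):=x^*(t)+\e^{tA_c}\eta_\tau,\qquad\tilde u(t):=u^*(t)+F\e^{tA_c}\eta_\tau
\]
define a coupled trajectory with defect $\|\eta-\eta_\tau\|$. So $x(t)=x^*(t)+\e^{tA_c}\eta$ is a mild solution. Both $\|\eta-\eta_\tau\|$ and $\tau\|A_c\eta_\tau\|$ are bounded by
\[\sup_{s\le\tau}\|\e^{sA_c}\eta-\eta\|\le\omega_x(\tau)+O(\tau).\]
Thus $\kappa(\tau)=O(\omega_x(\tau)+\tau)$, and Theorem~\ref{thm:conv} gives the remaining claims.
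\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:out}]
Average any trajectory as in Lemma~\ref{lem:energy}. The strengthened inequality shows that the difference quotients $\fy^\tau$ of $[C\&D]_1v(t)$ satisfy $\varepsilon\|\fy^\tau\|_2^2\le O(1)+\|\fu\|_2\|\fy^\tau\|_2$. They are therefore bounded in $\LL^2$, and the external output exists. For homogeneous trajectories, \eqref{eq:energy} now holds with $2\varepsilon\int_0^t\|\fy\|^2\dd s$ added on the left. In particular, the output depends continuously on the trajectory.

This has three consequences. First, the outputs of two coupled trajectories with defects $d,d'$ differ in $\LL^2$ by at most $\varepsilon^{-1/2}(d+d')$, which gives the limit $\fy$. Second, the output of the trajectory $(P,V,W,g+\Phi)$ in Proposition~\ref{prop:gen} has norm at most $\varepsilon^{-1/2}(\|\eta\|+\|g\|_1)$, because $\Re\langle P,\Phi\rangle\le0$ and $\Re\langle V,W\rangle\le0$. Third, by \eqref{eq:tele} the squared norms of the outputs in Lemma~\ref{lem:q} sum to at most $\|e\|_2^2/(4\lambda\varepsilon)$. Hence the sequence $\sqrt\varepsilon(\fy_k-\fy)$ has a decomposition satisfying \eqref{eq:dec} in the Hilbert space $\LL^2([0,T];\fU)$. The proofs of Theorem~\ref{thm:conv}\,a) and b) use only this decomposition.
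\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $\fU=\{0\}$, we have $x_k=p_k+q_k$, where $p_k:=p_k[\xi,0,0]$ and $q_k$ is as in Lemma~\ref{lem:q} with $e=(\id+\lambda M)(x_0,u_0)$. The $q_k$ tend to zero uniformly, and their means are $O(k^{-1/2})=o(\omega(k^{-1/2}))$. In d) they vanish. So it suffices to treat $p_k$.

\emph{Step 1: Discretization of $\omega$.} Let $\delta_0:=1$. Let $\delta_j$ be the largest $\delta\in(0,\delta_{j-1})$ with
\[
\omega(\delta)\le\tfrac12\omega(\delta_{j-1})\qquad\text{and}\qquad\omega(\delta)/\delta\ge2\,\omega(\delta_{j-1})/\delta_{j-1},
\]
and put $c_j:=\omega(\delta_j)$. Then $\delta_j\le\delta_{j-1}/4$. By monotonicity and concavity, $c_j\min\{1,\tau/\delta_j\}\le\omega(\tau)$. Summing geometric series over $\delta_j\le\tau$ and over $\delta_j>\tau$ gives
\begin{equation}\label{eq:mod}
\sum_jc_j^2\min\{1,\tau/\delta_j\}^2\le3\,\omega(\tau)^2,\qquad0<\tau\le1 .
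\end{equation}
At $\delta=\delta_j$ one of the two defining inequalities is an equality. Accordingly, $\int_{\delta_j}^{\delta_{j-1}}\omega(\tau)\tau^{-1}\dd\tau$ is at most $2c_j\log(\delta_{j-1}/\delta_j)$ or at most $2c_{j-1}$. Since $\sum c_j<\infty$, the hypothesis of a) and b) implies
\begin{equation}\label{eq:div}
\sum_{j\ge1}c_j\log(\delta_{j-1}/\delta_j)=\infty .
\end{equation}
We assume \eqref{eq:div} in Steps 2--5.

\emph{Step 2: Finite blocks.} For a) let $\sigma:=1$ and $\ell\varphi:=\varphi(T)$. For b) let $\sigma:=0$ and $\ell\varphi:=\int_0^T\varphi\dd t$. With $z=z(\zeta)$ set
\[
\beta_j:=\frac z{z+\delta_j^2},\qquad h_j:=\frac\sigma{z+\ii\delta_j}+\beta_j .
\]
As $\Re(1/\beta_j)\ge1$, we have $|\beta_j|\le1$ and $\Re h_j\ge|\beta_j|^2$. Let $J\ge1$, and let $\chi=(\chi_1,\dots,\chi_J)$ be a polynomial in $\zeta$ whose Euclidean norm is at most $1$ on $\D$. Define $h(\zeta)$ on $\C^{J+1}$ by
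\[
(ha)_j:=h_ja_j\quad(j\le J),\qquad(ha)_{J+1}:=h_{J+1}a_{J+1}-2\beta_{J+1}\sum_{j\le J}\chi_j\beta_ja_j .
\]
The Cauchy--Schwarz inequality gives $\Re h\ge0$. The last coordinate of $\e^{-t(h+z/\lambda)}(c_1,\dots,c_J,0)$ equals $\sum_{j\le J}\chi_j\Psi_j$, where
\[
\Psi_j(\zeta,t):=2c_j\beta_j\beta_{J+1}\,\e^{-tz/\lambda}\int_0^t\e^{-(t-s)h_{J+1}-sh_j}\dd s .
\]
The function $\beta_{J+1}/(1-\zeta)=(1-\zeta+\delta_{J+1}^2(1+\zeta))^{-1}$ is bounded on $\D$. Hence
\[\Phi(\zeta):=(1-\zeta)^{-1}\bigl(\ell\Psi_j(\zeta,\cdot)\bigr)_{j\le J}\]
is bounded and holomorphic. It does not depend on $\chi$. Let $Y_J$ be the integral of $\|\Phi\|$ over the unit circle, with respect to normalized arc length.

\emph{Step 3: $Y_J\to\infty$.} Let $\Lambda\ge1$. Consider boundary points with $z=\ii\vartheta$ and $\Lambda\sqrt{\delta_j}\le\vartheta\le1/\Lambda$. For $l\ge j$ we have
\[
|\beta_l-1|\le\frac{\delta_l^2}\vartheta\le\Lambda^{-2},\qquad\Bigl|\frac1{z+\ii\delta_l}-\frac1z\Bigr|\le\frac{\delta_l}{\vartheta^2}\le\Lambda^{-2}.
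\]
Consequently
\[\Psi_j(\zeta,t)=2c_j\,\e^{\ii\sigma t/\vartheta}\bigl(t\e^{-t}+O(1/\Lambda)\bigr),\qquad t\in[0,T],\]
with a constant depending only on $T$ and $\lambda$. For either choice of $(\sigma,\ell)$ we can thus fix $\Lambda$ and $\gamma>0$, independent of $j$ and $J$, such that $|\ell\Psi_j|\ge\gamma c_j$ at these points. Normalized arc length divided by $|1-\zeta|$ equals $\mathrm d\vartheta/(2\pi\vartheta\sqrt{1+\vartheta^2})$, which is at least $\mathrm d\vartheta/(9\vartheta)$ for $0<\vartheta\le1$. Choose $j_0$ with $\delta_{j_0-1}\le\Lambda^{-4}$. Integration over the intervals $[\Lambda\sqrt{\delta_j},\Lambda\sqrt{\delta_{j-1}}]$ gives
\[
Y_J\ge\frac\gamma{18}\sum_{j=j_0}^Jc_j\log(\delta_{j-1}/\delta_j).
\]
This tends to infinity by \eqref{eq:div}.

A sufficiently high Fej\'er mean $\psi$ of $\overline\Phi/\|\Phi\|$ is a trigonometric polynomial with $\|\psi\|\le1$ and $|\int\sum_j\psi_j\Phi_j|\ge Y_J/2$. For any $k\ge\deg\psi$ we may take $\chi:=\zeta^k\psi$. Then
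\begin{equation}\label{eq:big}
\text{the $k$th Taylor coefficient of $\textstyle\sum_j\chi_j\Phi_j$ has modulus at least $Y_J/2$.}
\end{equation}

\emph{Step 4: The system.} Take a sequence of blocks satisfying \eqref{eq:big}, with parameters $(J_n,k_n)$, $n\ge1$. Let $X$ and $h$ be their orthogonal sums. Then $\|h(\zeta)\|\le3+1/\Re z$, so $h$ is holomorphic. Lemma~\ref{lem:real} provides a bounded lossless system with $A_\zeta=-h(\zeta)$.

We next determine its coupled dynamics. Let $\Xi$ be the self-adjoint operator that equals $\diag(1/\delta_j)$ on each block. For finitely supported $a\in X$ and $r\uparrow1$,
\[
h(r)a\to-\ii\sigma\Xi a,\qquad \Re\langle h(r)a,a\rangle/z(r)\to(1+\sigma)\|\Xi a\|^2,
\]
because the off-diagonal entries are $O(z(r)^2)$. Put $F_r:=-(D+N_r)^{-1}B^*$. Losslessness and \eqref{eq:coerc} give
\[\Re\langle h(r)a,a\rangle=\Re\langle N_rF_ra,F_ra\rangle\ge\lambda^{-1}z(r)\|F_ra\|^2.\]
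By a diagonal argument, $F_ra$ converges weakly along some sequence $r\uparrow1$, for all finitely supported $a$. The limit $Fa$ is linear in $a$. Since $N_r\to-N_c$ in norm, we obtain
\begin{equation}\label{eq:F}
B^*a+DFa=N_cFa,\qquad Aa+BFa=\ii\sigma\Xi a,\qquad\|Fa\|\le\sqrt{2\lambda}\,\|\Xi a\| .
\end{equation}
By continuity, $F$ and \eqref{eq:F} extend to $\dom(\Xi)$. For $\sigma=1$, the dissipative relation $A_c$ thus contains the skew-adjoint operator $\ii\Xi$. The latter is maximal dissipative, so $A_c=\ii\Xi$ and Assumption~\ref{ass:closed} holds.

\emph{Step 5: Proof of a), b) and d).} Let the $n$th block of $\xi$ be $\theta2^{-n}(c_1,\dots,c_{J_n},0)$, where $\theta>0$. By \eqref{eq:mod},
\[\|\min\{1,\tau\Xi\}\xi\|\le\theta\omega(\tau).\]
For $\sigma=1$ the solution is $x(t)=\e^{\ii t\Xi}\xi$, so $\omega_x\le2\theta\omega$. For $\sigma=0$, let $\xi_\tau$ retain the coordinates of $\xi$ with $\delta_j>\tau$. By \eqref{eq:F}, the constants $\xi_\tau$ and $F\xi_\tau$ define a coupled trajectory with $f=0$. Hence $\kappa\le(1+\sqrt{2\lambda T})\theta\omega$, and $x\equiv\xi$ is the mild solution. A small $\theta$ gives $\omega_x\le\omega$ and $\kappa\le\omega$, respectively.

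By \eqref{eq:gen} and \eqref{eq:big}, the last coordinate of the $n$th block of $\ell p_{k_n}$ has modulus at least $\theta2^{-n-1}Y_{J_n}$. Choosing $J_n$ with $Y_{J_n}\ge4^n$ proves a) and b).

For d), take any modulus satisfying \eqref{eq:div}, let $\sigma=1$, and let all $J_n$ equal one $J$ with $Y_J>0$. Then $\Xi$ and $F$ are bounded, so \eqref{S} holds. Choose $k_n$ increasing and so large that $\alpha_{k_n}\le4^{-n}$. The last coordinate of each block of $x(T)$ is zero. Hence $\|p_{k_n}(T)-x(T)\|/\alpha_{k_n}\ge\theta2^{n-1}Y_J\to\infty$.

\emph{Step 6: Proof of c).} On $X=U=\ell^2$ take $A=N_c=0$, $B=\lambda^{-1/2}\id$, $D=\ii\lambda^{-1}\diag(\delta_j)$ and $\xi=(c_j/4)_j$. Then $A_c=\ii\diag(1/\delta_j)$, and \eqref{eq:mod} gives $\omega_x\le\omega$. Fix $j$ and let
\[
\phi(\zeta):=\exp\Bigl(-\frac{Tz}\lambda-\frac T{z+\ii\delta_j}\Bigr).
\]
Let $m_k$ be the mean of the first $k$ Taylor partial sums of $\phi$ at $\zeta=1$. By \eqref{eq:gen}, the $j$th coordinate of $\frac1k\sum_{i<k}p_i(T)-x(T)$ is $\frac{c_j}4(m_k-\phi(1))$. Fej\'er's theorem gives $|m_k|\le1$, and $|\phi(1)|=1$.

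Choose $r$ with $z(r)=\delta_j^2$. Then $1-r\le2\delta_j^2$ and $|\phi(r)|\le\e^{-T/2}$. With $\nu:=1-\e^{-T/2}$, summation by parts gives
\[
\nu\le|\phi(r)-\phi(1)|\le\sum_{k\ge1}(1-r)^2kr^{k-1}|m_k-\phi(1)| .
\]
The weights $(1-r)^2kr^{k-1}$ sum to $1$. Let $\mu:=\sqrt\nu/4$. The terms with $k\le\mu\delta_j^{-2}$ contribute at most $8\mu^2=\nu/2$. So $|m_k-\phi(1)|\ge\nu/2$ for some $k>\mu\delta_j^{-2}$. For this $k$, concavity gives $c_j\ge\sqrt\mu\,\omega(k^{-1/2})$. The error of the $k$th mean is therefore at least $\frac18\nu\sqrt\mu\,\omega(k^{-1/2})$. Letting $j\to\infty$ proves c).
\end{proof}

\section{Example: the wave equation on an L-shaped domain}\label{sec:ex}

We revisit \cite[Sec.~6.2]{FJRS} with unit coefficients, no damping and $\fu=0$. The domain $\Omega$ is the union of $\Omega_1=(0,1)\times(0,2)$, $\Omega_2=(1,2)\times(0,1)$ and the interface $\Gamma=\{1\}\times(0,1)$. The state $(p,q)\in\LL^2(\Omega)\times\LL^2(\Omega;\C^2)$ obeys
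\[\dot p=\operatorname{div}q,\qquad\dot q=\operatorname{grad}p.\]
The external input is the normal trace of $q$ on $(0,1)\times\{2\}$, and $p$ vanishes on the rest of $\partial\Omega$. The coupling inputs are the normal trace of $q|_{\Omega_1}$ and the trace of $p|_{\Omega_2}$ on $\Gamma$. The latter is measured in the trace space of order $1/2$, and the former in its dual.

The relation $A_c$ contains the skew-adjoint wave operator on $\Omega$, and hence equals it. Since the normal trace is surjective, Assumption~\ref{ass:closed} holds. Fix $0<\alpha<1/2$. The space $X_\alpha:=\HH^\alpha(\Omega;\C^3)$ is the interpolation space of order $\alpha$ between $X$ and $\HH^1_0(\Omega;\C^3)\subset\dom(A_c)$. So $\omega_x(\tau)=O(\tau^\alpha)$ for $\xi\in X_\alpha$. Theorem~\ref{thm:dini} gives
\[
\|x_k-x\|_\infty\to0\qquad\text{and}\qquad\|\bar x_k-x\|_\infty=O(k^{-\alpha/2})\qquad\text{for every }\xi\in X_\alpha .
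\]

In contrast, \eqref{S} holds only on a meagre subset of $X_\alpha$. To see this, note that $u$ is determined by $\xi$, since $\int_0^tu\dd s$ consists of traces of $\int_0^tx\dd s$. The linear map $\xi\mapsto u$, defined where \eqref{S} holds, is closed from $X_\alpha$ to $\LL^2([0,T];U)$. If its domain were not meagre, the map would be everywhere defined and bounded.

Now choose $\chi\in\mathrm C_c^\infty(\frac12,\frac32)$ with $\chi(1)=1$, and $0\ne\psi\in\mathrm C_c^\infty(\frac14,\frac12)$. For $(a,b)\in\Omega$ and $t\le\min\{T,\frac14\}$ let
\[
\phi_n(a,b,t):=n^{-1}\chi(a)\psi(b-t)\e^{\ii n(b-t)} .
\]
The residual $(\partial_t^2-\Delta)\phi_n=-n^{-1}\chi''(a)\psi(b-t)\e^{\ii n(b-t)}$ is bounded in $\HH^1_0(\Omega)$. By variation of constants, $(\partial_t\phi_n,\operatorname{grad}\phi_n)$ differs by $O(1)$ in $\dom(A_c)$ from the exact solution with the same initial state $\xi_n$. The trace of $\partial_t\phi_n$ has norm of order $n^{1/2}$ in $\HH^{1/2}(\Gamma)$, whereas $\|\xi_n\|_{X_\alpha}=O(n^\alpha)$. So $\xi\mapsto u$ is unbounded, and its domain is meagre.

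\end{document}
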